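# THE COST OF BUILDING FIRST AND STOCKPILING LATER IN A CLASS OF CONTINUOUS LINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ and $C$ be $M\times N$ matrices and let $a$ and $c$ be constant vectors. Let $V(T)$ be the maximum of $\int_0^T a\cdot z\,dt$ over functions $z\ge0$ with $Bz(t)\le c+\int_0^t Cz\,ds$. Let $G(T)$ be the most that can be earned by only building capacity up to some time and only exploiting it afterwards. We prove the following.

THEOREM. *Hypothesis:* $B,C,a,c$ are non-negative, no column of $B$ is zero, and $V$ is not identically zero. *Conclusion:* The long-run loss $\rho=\limsup_{T\to\infty}V(T)/G(T)$ is finite and satisfies $\rho-\ln\rho\le2+2\ln 2M$. Its supremum over all such problems with $M$ goods is $2\ln M+O(\ln\ln M)$.

The main step shows that if $V$ grows at an exponential rate $\lambda>0$, then all limiting values of $V'/V$ lie between $\lambda/(2M)$ and $2M\lambda$. For a fixed horizon the loss can be arbitrarily large with two goods. The results are applied to the dynamic Leontief model.

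## TABLE OF CONTENTS

1. Preface
2. Statement of the Theorems
3. Economic Motivation: The Steel Example
4. On Extending the Bound to Fixed Horizons
5. Some Consequences of Duality
6. The Main Lemma
7. Goods Which Grow Too Slowly or Too Fast
8. Polynomial Growth
9. Proof of the Upper Bound
10. Proof of the Lower Bound
11. Related Results
12. An Application: Cycles in the Leontief Model
13. Bibliography

## 1. PREFACE

Before solving his example of a steel manufacturer, Tyndall [1] appeals to common sense: capacity should be built at the start and used for the stockpile at the end. We ask how much can be lost by obeying this rule strictly, in an arbitrary problem of his class with constant non-negative data. For long horizons the worst loss is a factor of about $2\ln M$, where $M$ is the number of goods. Neither the number of activities nor the size of the coefficients enters.

The theorems are stated in Section 2. Section 3 gives the economic background and the earlier work, and Section 4 shows why the horizon must be long.

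Sections 5 and 6 study the value of an optimal plan at prices which are shifted in time. The main lemma treats this value under a growth hypothesis, and Section 7 supplies the estimates needed to verify that hypothesis. Section 8 disposes of problems without exponential growth. The upper bound is proved in Section 9, and problems which nearly attain it are constructed in Section 10. The last two sections draw some consequences.

## 2. STATEMENT OF THE THEOREMS

Let $B=(\beta_{ij})$ and $C=(\gamma_{ij})$ be $M\times N$ matrices, and let $a\in E^N$ and $c\in E^M$ be constant. Rows are *goods* and columns are *activities*. Activity $j$ *uses* good $i$ if $\beta_{ij}>0$ and *produces* it if $\gamma_{ij}>0$.

A *plan* is a locally bounded measurable function $z\ge0$ with

$$Bz(t)\le x(t),\qquad x(t)=c+\int_0^tCz(s)\,ds .$$

We call $x$ its *capacity*. A plan on a finite interval is continued by $z=0$. Let $V(T)$ be the maximum of $\int_0^Ta\cdot z\,dt$ over all plans.

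With capacity $y$ one can earn at the rate $r(y)=\max\{a\cdot\zeta:\zeta\ge0,\ B\zeta\le y\}$. Let $R(\tau)$ be the supremum of $r(x(\tau))$ over all plans, and put

$$G(T)=\sup_{0\le\tau\le T}(T-\tau)R(\tau).$$

Call the problem *pure* if every activity is either a building activity ($a_j=0$) or a stockpiling activity (column $j$ of $C$ is zero). In a pure problem $G(T)$ is exactly the best value of the plans which only build before some time $\tau$ and only stockpile after it. In general $G$ gives no credit for earnings before $\tau$ or for capacity built after $\tau$. Under the hypothesis below, $G\le V$.

**THEOREM 1.**

*Hypothesis:*

I. No column of $B$ is zero.

II. $B$, $C$ and $c$ are non-negative.

III. $a$ is non-negative and $V$ is not identically zero.

*Conclusion:* The number $\rho=\limsup_{T\to\infty}V(T)/G(T)$ is finite, and

$$\rho-\ln\rho\le 2+2\ln 2M. \tag{2.1}$$

Furthermore, the supremum $\rho_M$ of $\rho$ over all such problems with $M$ goods satisfies

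$$\rho_M=2\ln M+O(\ln\ln M)\qquad(M\to\infty),$$

and the same is true of the supremum over pure problems.

Hypotheses I and II together are equivalent to those of Tyndall's duality theorem. We assume I, II and III throughout. The symbol $V'$ denotes the left derivative.

**THEOREM 2.** Under the same hypothesis $V$ is convex and $\lambda=\lim T^{-1}\ln V(T)$ exists. If $\lambda>0$, then

$$\frac{\lambda}{2M}\le\liminf_{T\to\infty}\frac{V'(T)}{V(T)}\le\limsup_{T\to\infty}\frac{V'(T)}{V(T)}\le2M\lambda. \tag{2.2}$$

If $\lambda=0$, then $V(T)\sim\kappa T^d$ for some $\kappa>0$ and some positive integer $d$.

Both bounds in (2.2) are best possible up to a power of $\ln M$; see Section 11.

## 3. ECONOMIC MOTIVATION: THE STEEL EXAMPLE

**EXAMPLE 1** ([1], Sections 3 and 6). Maximize $\int_0^Tz_2\,dt$ subject to

$$z_1+z_2\le c_1+\int_0^tz_1\,ds,\qquad z_1\le c_2,$$

where $0<c_1<c_2$. Put $t_1=\ln(c_2/c_1)$ and suppose that $S=T-t_1>1$. Tyndall's solution gives $V(T)=c_2(S^2+1)/2$.

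Here $R(\tau)=c_1e^\tau$ for $\tau\le t_1$, and $R(\tau)=c_2(1+\tau-t_1)$ afterwards. Hence $G(T)=c_2(S+1)^2/4$ and $\rho=2$. The strict rule forgoes the long middle phase in which the optimal plan does both things at once.

Steady exponential growth costs at most a factor $e$. A large loss requires $R(T-u)$ to resemble $1/u$ over a wide range of $u$, so that no single switching time is good. We shall see that a fixed technology can produce such bursts again and again. Roughly speaking, Theorem 2 confines them to the range $1/(M\lambda)\le u\le M/\lambda$. The logarithmic length of that range is $2\ln M$.

These problems go back to Bellman [2], and Tyndall's duality theory was extended by Levinson [3] and Grinold [4]. The closest work on long horizons is turnpike theory [5], [6], [7], [8], which compares optimal plans with balanced growth. The comparison of plans by prices in Section 5 is in the spirit of Radner [6], and cyclic exceptions to the turnpike property are familiar from [7] and [8]. Sonin [9] describes quasi-optimal strategies in an investment model. Orders of growth for recursions with sets of non-negative matrices are studied in [10], [11], [12]. The constants in this literature depend on the coefficients of the model. We know of no earlier bound for $\rho$, or for the fluctuation of $V'/V$, in terms of $M$ alone. No indecomposability or uniqueness is assumed here.

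## 4. ON EXTENDING THE BOUND TO FIXED HORIZONS

**THEOREM 3.** For every $T$ and every $k>1$,

$$V(T)\le G(kT)\,\ln\frac{k}{k-1}.$$

For each $k$ the constant is best possible, even among pure problems with two goods.

Thus a horizon longer by the factor $e/(e-1)$ always makes up for the rule. On the other hand, $G$ is non-decreasing, so letting $k\to1$ shows that $V(1)/G(1)$ can be arbitrarily large with $M=2$.

PROOF. Along any plan $a\cdot z(t)\le R(t)\le G(kT)/(kT-t)$. Integration over $[0,T]$ gives the inequality. Example 2 shows that it is sharp.

**EXAMPLE 2.** Let $n$ be large, $s=n^2$, $t_j=j/n$ and $c=(1,1)$. One building activity uses a unit of good 1 and produces $s$ units of it. For $j=0,\dots,n-1$, a stockpiling activity uses $e^{st_j}$ units of good 1 and one unit of good 2, and earns $a_j=1/(k-t_j)$.

We always have $x_1(\tau)\le e^{s\tau}$. With the capacity of time $\tau$, each stockpiling activity with $t_j\ge\tau+1/n$ has level at most $e^{-n}$. The others have total level at most 1, and for them $(k-\tau)a_j\le1+1/(n(k-1))$. Hence $G(k)\le1+o(1)$ as $n\to\infty$.

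Now build at the level $(1-1/s)x_1$. This leaves $e^{(s-1)t}/s$ units of good 1 free, which exceeds $e^{st_j}$ for $t_{j+1}\le t\le1$. So for $j\le n-2$ activity $j$ can be run at level 1 on $[t_{j+1},t_{j+2})$. Hence $V(1)\ge\ln(k/(k-1))-o(1)$.

## 5. SOME CONSEQUENCES OF DUALITY

In Sections 5 to 9 we adopt two conventions.

First, we delete every good which is zero at all times in all plans, together with the activities using it. This changes neither $V$ nor $G$ and does not increase $M$.

Second, we count the stockpile as a good numbered 0, with $x_0(t)=1+\int_0^ta\cdot z\,ds$. Thus $B$ acquires a zero row and $C$ acquires the row $a$.

Let $X_i(t)$ be the supremum of $x_i(t)$ over all plans, so that $X_0=1+V$. By averaging plans we obtain, for each $t$, one plan with

$$x(t)\ge X(t)/(M+2). \tag{5.1}$$

Fix $t_0$ such that every $X_i(t_0)$ is positive. The letters $K$ and $\delta$ denote positive constants which may depend on the data but not on the horizon.

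Fix $T$ and an optimal plan $z$ with capacity $x$. In terms of the original matrices, Tyndall's theorem ([1], Theorem 1) provides a bounded measurable $w\ge0$ with

$$w(t)B\ge a+\int_t^Tw(s)C\,ds,\qquad\int_0^Tw\cdot c\,dt=V(T).$$

(If $C=0$ this is finite linear programming duality.) Define the prices

$$p(t)=\frac1{X_0(T)}\Bigl(1,\ \int_t^Tw\,ds\Bigr).$$

They are non-negative, non-increasing and Lipschitz. With the enlarged matrices, for almost all $t$,

$$p'(t)\cdot y+p(t)\cdot C\zeta\le0\quad\text{whenever }\zeta\ge0,\ B\zeta\le y. \tag{5.2}$$

**LEMMA 1.** As long as $t$ and $t+h$ lie in $[0,T]$, the product $p(t)\cdot x(t+h)$ is non-increasing in $t$. Moreover $p(t)\cdot x(t)=1$ and $p_i(t)X_i(t)\le1$.

PROOF. The first statement follows from (5.2), and it holds for every plan. Since $p(0)\cdot x(0)=1$, the capacity of any plan at time $t$ has value at most 1. This gives the last statement. For the optimal plan $p(T)\cdot x(T)=1$, which gives the second.

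**LEMMA 2.** $V$ is convex and $V'\le R$. If $V$ is differentiable at $T$, then

$$p(t)\cdot x(t+h)\ge1+h\,V'(T)/X_0(T)\qquad(t,\ t+h\in[0,T]).$$

PROOF. Let $t_1<t_2$ be interior points at which $x$ is differentiable. By Lemma 1, the difference $p(t_1)\cdot x(t_1+h)-p(t_2)\cdot x(t_2+h)$ is non-negative for small $h$ of either sign, and it vanishes at $h=0$. Its derivative there is zero. Hence $p\cdot x'$ equals a constant $H$ almost everywhere. (This is the usual constancy of the Hamiltonian.)

Since $p$ is non-increasing and $x'\ge0$, for either sign of $h$ we have

$$p(t)\cdot x(t+h)=1+\int_t^{t+h}p(t)\cdot x'(s)\,ds\ge1+Hh. \tag{5.3}$$

Put $\hat H=HX_0(T)$. Taking $t=T$ in (5.3) gives $V(T+h)\ge V(T)+\hat Hh$ for $-T\le h\le0$.

For almost all $t$ we have $\hat H=a\cdot z(t)+O(T-t)$, and $Bz(t)\le x(T)$. Letting $t\to T$ gives $\hat H\le r(x(T))\le R(T)$. By continuing the plan at the rate $r(x(T))$ we obtain $V(T+h)\ge V(T)+\hat Hh$ for $h>0$ as well.

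Thus $V$ has a supporting line at every $T>0$, so it is convex, and $V'(T)\le\hat H\le R(T)$. At a point of differentiability $\hat H=V'(T)$, and (5.3) completes the proof.

## 6. THE MAIN LEMMA

We need a consequence of Bernstein's inequality for rational functions [13], [14]. We include the standard proof of that inequality, which is (6.1) below.

**LEMMA 3.** Let $f$ be a probability density on $[0,\infty)$ which satisfies $\prod_{k=1}^m(d/du+s_k)f=0$, where $\operatorname{Re}s_k=\lambda>0$ for all $k$. Then

$$f(0)\le2m\lambda,\qquad\int_0^\infty uf(u)\,du\le\frac{2m}{\lambda}.$$

PROOF. The Laplace transform of $f$ is $\psi=P/Q$, where $Q(s)=\prod(s+s_k)$ and $\deg P<m$. Put $Q^*(s)=\prod(s-\bar s_k)$ and $b=Q^*/Q$.

On the imaginary axis $|\psi|\le1$ and $|Q|=|Q^*|$. By the maximum principle $|P|\le|Q^*|$ on $\operatorname{Re}s\le0$. So if $|\alpha|>1$, all $m$ zeros $\sigma_k$ of $P-\alpha Q^*$ have positive real part. On the axis, therefore,

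$$\operatorname{Re}\frac{(\psi-\alpha b)'}{\psi-\alpha b}=\sum_k\operatorname{Re}\frac1{s-\sigma_k}-\sum_k\operatorname{Re}\frac1{s+s_k}<0 .$$

Hence $\psi'\ne\alpha b'$ there for every $|\alpha|>1$. On the axis we also have $|b|=1$ and $b'/b=-\sum_k2\lambda/|s+s_k|^2\ne0$. It follows that

$$|\psi'(s)|\le\sum_k\frac{2\lambda}{|s+s_k|^2}\qquad(\operatorname{Re}s=0). \tag{6.1}$$

At $s=0$ this bounds the mean. As $s\to i\infty$ we have $s^2\psi'(s)\to-f(0)$, which gives the other bound.

**LEMMA 4 (Main Lemma).** Let $p,x:[t_0,\infty)\to E^M$ be non-negative, with $p$ non-increasing and $x$ non-decreasing. Let $\lambda>0$. Assume:

(i) $p(t)\cdot x(t)=1$ and $p(t)\cdot x(t+h)\ge1+Hh$;

(ii) for each real $h$, the product $p(t)\cdot x(t+h)$ is non-increasing in $t$, with limit $F(h)$;

(iii) $F(h)\le\exp(\lambda h+o(|h|))$ as $|h|\to\infty$.

Then $F$ satisfies a homogeneous linear differential equation with constant coefficients, of order at most $M$, whose characteristic roots all have real part $\lambda$. Moreover $F'(0)=H$, and

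$$\lambda/(2M)\le H\le2M\lambda .$$

PROOF. Clearly $F$ is non-negative and non-decreasing. For $k>0$ we have

$$(p(t)-p(t+k))\cdot(x(t+h+k)-x(t+h))\ge0 .$$

In the limit this reads $F(h+k)-2F(h)+F(h-k)\ge0$. Being monotone and midpoint convex, $F$ is convex and continuous.

Every matrix of the form $\bigl(F(h_i+k_j)\bigr)$ is the limit of the matrices $\bigl(p(t-k_j)\cdot x(t+h_i)\bigr)$, so it has rank at most $M$. The translates of $F$ therefore span a complex space of dimension $m\le M$.

Translation is a continuous one-parameter group on this space. Its generator is differentiation, and the characteristic polynomial of the generator annihilates $F$. If $s_k$ is a root, the eigenfunction $e^{s_kh}$ is a combination of translates of $F$. Its modulus thus obeys the bound (iii) in both directions, which forces $\operatorname{Re}s_k=\lambda$.

In particular $F$ is smooth, and it decays exponentially at $-\infty$ together with its derivatives. By (i), $F(0)=1$ and $F(h)\ge1+Hh$, so $F'(0)=H$.

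The function $F'(-u)$ is a non-increasing probability density on $[0,\infty)$ with value $H$ at 0. Hence $H>0$, and Lemma 3 gives $H\le2M\lambda$. The function $F''(-u)/H$ is also a probability density, and its mean is $F(0)/H=1/H$. Lemma 3 gives $1/H\le2M/\lambda$.

## 7. GOODS WHICH GROW TOO SLOWLY OR TOO FAST

The obstacle to hypothesis (iii) is that different goods may grow at different rates. The next lemma is a continuous form of a familiar fact about the von Neumann model (compare [15]).

Let $\lambda_i$ be the supremum of those $s\ge0$ for which the system

$$y\ge0,\quad\zeta\ge0,\quad B\zeta\le y,\quad sy\le C\zeta \tag{7.1}$$

has a solution with $y_i>0$. It is finite, because Hypotheses I and II give $|\zeta|\le K|y|$.

**LEMMA 5.** $t^{-1}\ln X_i(t)\to\lambda_i$ as $t\to\infty$.

PROOF. Given a solution of (7.1), use (5.1) to reach $x(t_0)\ge\varepsilon y$, and continue with $z(t)=\varepsilon e^{s(t-t_0)}\zeta$. Then $x(t)\ge\varepsilon e^{s(t-t_0)}y$. This gives the lower bound.

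If $s>\lambda_i$, then (7.1) implies $y_i=0$. By Farkas' lemma there is $\pi\ge0$ such that $y_i\le\pi\cdot(sy-C\zeta)$ whenever $\zeta\ge0$ and $B\zeta\le y$. Along any plan, therefore, $\int_0^\infty e^{-st}x_i\,dt\le\pi\cdot x(0)$. Since $x_i$ is non-decreasing, $x_i(t)\le se^{st}\pi\cdot x(0)$. This gives the upper bound.

Since $V$ is convex and not identically zero, it tends to infinity. Hence $T^{-1}\ln V(T)\to\lambda_0$, and we write $\lambda=\lambda_0$. Call good $i$ *slow*, *critical* or *fast* according as $\lambda_i<\lambda$, $\lambda_i=\lambda$ or $\lambda_i>\lambda$. Let $p$ and $x$ be as in Section 5.

**LEMMA 6.** If good $i$ is not critical, then $p_i(u)x_i(u)\le Ke^{-\delta u}$ for $t_0\le u\le T$.

PROOF. *Case 1: slow goods.* Let $y$ be $x$ with its slow components replaced by zero. Let $\zeta$ be $z$ with the activities which use a slow good replaced by zero. Then $B\zeta\le y$, so (5.2) gives

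$$(p\cdot y)'\le\sum_{l\text{ not slow}}p_l\,\bigl(C(z-\zeta)\bigr)_l .$$

Each component of $z-\zeta$ is at most $K\max_{i\text{ slow}}X_i(t)$, while $p_l\le1/X_l$. By Lemma 5 the right side is at most $Ke^{-\delta t}$. Since $p(T)\cdot y(T)=1$, we obtain $p(u)\cdot y(u)\ge1-Ke^{-\delta u}$. Subtracting this from $p(u)\cdot x(u)=1$ proves the claim for slow goods.

*Case 2: fast goods.* An activity which uses only fast goods produces only fast goods. Indeed, if it produces good $l$, we may run it for one unit of time from the capacity (5.1). This gives $X_l(t+1)\ge\delta\min_{i\text{ fast}}X_i(t)$.

Add solutions of (7.1) for the fast goods at a common rate above $\lambda$, and then reduce $s$ and $\zeta$ slightly by the same factor. This yields a solution $(y^+,\zeta^+)$ with $s>\lambda$ for which $y^+-B\zeta^+$ is positive on every fast good.

Let $\hat x$ be $x$ with its fast components replaced by zero. Let $\hat z$ be $z$ with the activities which use only fast goods replaced by zero. By Lemma 5, $|\hat z(t)|\le Ke^{(s-\delta)t}$. For $t\ge u$ put

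$$y=\hat x+\eta e^{st}y^+,\qquad\zeta=\hat z+\eta e^{st}\zeta^+,\qquad\eta=K'e^{-\delta u}.$$

If the constant $K'$ is large enough, then $B\zeta\le y$. Also $y'\le C\zeta$. By (5.2),

$$1\le p(T)\cdot y(T)\le p(u)\cdot\hat x(u)+\eta e^{su}p(u)\cdot y^+ .$$

Again by (5.2), $e^{su}p(u)\cdot y^+\le e^{st_0}p(t_0)\cdot y^+\le K$. Hence $p(u)\cdot(x(u)-\hat x(u))\le Ke^{-\delta u}$. This proves the lemma.

## 8. POLYNOMIAL GROWTH

**LEMMA 7.** If $\lambda=0$, then $V(T)\sim\kappa T^d$ with $\kappa>0$ and $d$ a positive integer.

PROOF. Let $S_0$ be the set of goods which no activity produces. Let $S_{k+1}$ be the set of goods all of whose producers use some good of $S_k$. These sets increase with $k$. Let $d_i$ be the least $k$ with $i\in S_k$, or $\infty$ if there is none. Finite values of $d_i$ are at most $M$.

Let $e_j$ be the least $d_i$ among the goods used by activity $j$. If good $i$ has a producer, then

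$$d_i=1+\max\{e_j:\ j\text{ produces }i\}.$$

By induction, whenever the exponents are finite, every plan satisfies

$$x_i(t)\le K(1+t)^{d_i},\qquad z_j(t)\le K(1+t)^{e_j}. \tag{8.1}$$

Each good with $d_i=\infty$ is produced by an activity which uses only such goods. These activities together give a solution of (7.1) with $s>0$, so such goods have $\lambda_i>0$. Hence $d=d_0$ is finite, and $d\ge1$ by Hypothesis III.

We first construct a plan $z^*$ with much idle capacity. Put $n_i=\min(d_i,M+1)$ and $m_j=\min(e_j,M+1)$. Make every good positive at time $t_0$, and continue with $z_j^*(t_0+t)=\varepsilon(\varepsilon t)^{m_j}$. The capacity of good $i$ is then at least $\delta(1+(\varepsilon t)^{n_i})$, and its use is at most $K\varepsilon(1+(\varepsilon t)^{n_i})$. Here $\delta$ and $K$ do not depend on $\varepsilon$. For a fixed small $\varepsilon$ we thus have a plan, and with a new $\delta$,

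$$(x^*-Bz^*)_i(t_0+t)\ge\delta(1+t)^{n_i}. \tag{8.2}$$

By (8.1) and (8.2), $V(T)/T^d$ eventually lies between two positive constants.

Now let $z$ be optimal for the horizon $T$, let $0<S\le T$, and put $\theta=S/T$. On $[0,S]$ define $\tilde z_j(t)=\theta^{e_j}z_j(t/\theta)$ if $e_j$ is finite, and $\tilde z_j=0$ otherwise. Then $\tilde z_j(t)\le K(1+t)^{e_j}$, and $\tilde z$ earns at least $\theta^dV(T)$.

If $d_i$ is finite, the activities with $e_j=d_i$ use an amount of good $i$ which is at most

$$\theta^{d_i}x_i(t/\theta)\le x_i(0)+\int_0^t(C\tilde z)_i\,ds .$$

For any good $i$, all remaining users in $\tilde z$ have $e_j\le n_i-1$. There are none if $n_i=0$, and otherwise they use at most $K(1+t)^{n_i-1}$.

Let $0<\eta<1$. By (8.2) there is a delay $t_1$, independent of $S$ and $T$, such that the idle capacity of $\eta z^*$ at time $t_1+t$ covers this remaining use. Then $\eta z^*(t)+(1-\eta)\tilde z(t-t_1)$ is a plan, where $\tilde z=0$ outside $[0,S]$. Hence

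$$V(S+t_1)/S^d\ge(1-\eta)\,V(T)/T^d .$$

Take the upper limit in $T$, then the lower limit in $S$, and let $\eta\to0$. It follows that $V(T)/T^d$ converges.

## 9. PROOF OF THE UPPER BOUND

We first prove Theorem 2. After Lemmas 2, 5 and 7, only (2.2) remains.

Let $\lambda>0$, and let $H\in[0,\infty]$ be a limiting value of $V'/V$. Since $V'$ is continuous from the left, we may choose points of differentiability $T_n\to\infty$ with $V'(T_n)/X_0(T_n)\to H$. Let $p^n,x^n$ be the corresponding prices and capacities.

These functions are monotone, with $p_i^n\le1/X_i$ and $x_i^n\le X_i$. By Helly's theorem a subsequence converges pointwise on $[t_0,\infty)$ to functions $p,x$. The conclusions of Lemmas 1, 2 and 6 about prices and capacities pass to the limit. In particular $H$ is finite. Since $p_0^n=1/X_0(T_n)\to0$, we may omit good 0. Thus hypotheses (i) and (ii) of the main lemma hold in $E^M$.

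To verify (iii), let $|h|$ be large and put $u=L|h|$, where the integer $L$ will be fixed below. On $[u,2u]$ the non-decreasing function

$$\sum_i\ln\bigl(x_i(t)+e^{-\delta u}\bigr)$$

increases by at most $K_1u$, where $K_1$ is independent of $u$ and $L$. So there is an interval $[t_1,t_1+|h|]\subset[u,2u]$ on which it increases by at most $K_1|h|$. Label the endpoints of this interval as $t$ and $t+h$.

If good $i$ is not critical, Lemma 6 gives

$$p_i(t)x_i(t+h)\le p_i(t_1)\bigl(x_i(t_1)+e^{-\delta u}\bigr)e^{K_1|h|}\le Ke^{(K_1-\delta L)|h|}.$$

Fix $L$ so large that this is at most $Ke^{-\lambda|h|}$. If good $i$ is critical, Lemma 5 gives

$$p_i(t)x_i(t+h)\le X_i(t+h)/X_i(t)=\exp(\lambda h+o(|h|)).$$

Since $F(h)\le p(t)\cdot x(t+h)$, hypothesis (iii) follows. The main lemma now gives (2.2), and Theorem 2 is proved.

**LEMMA 8.** If $0<\mu\le V'/V\le\Lambda$ for all large $T$, then $\rho$ is finite and $\rho-\ln\rho\le2+\ln(\Lambda/\mu)$. If $V'/V\to\lambda>0$, or if $\lambda=0$, then $\rho\le e$.

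PROOF. Write $V=V(T)$ and $G=G(T)$. By Lemma 2,

$$V'(T-u)\le G/u\qquad(0<u<T). \tag{9.1}$$

For large $T$ it follows that $V(T-1/\mu)\le V'(T-1/\mu)/\mu\le G$. Therefore

$$V\le G+\int_0^{1/\mu}\min\{\Lambda V,\ G/u\}\,du=2G+G\ln\frac{\Lambda V}{\mu G}.$$

Dividing by $G$ proves the first statement.

If $V'/V\to\lambda>0$, take $u=1/\lambda$ in (9.1). This gives $G\ge(1-o(1))V/e$.

If $\lambda=0$, Lemma 7 and convexity give $V'(t)\sim\kappa dt^{d-1}$. Take $u=T/(d+1)$ in (9.1). This gives $\rho\le(1+1/d)^d<e$, and the lemma is proved.

When $\lambda>0$, Theorem 2 lets us take $\Lambda/\mu$ arbitrarily close to $4M^2$, and (2.1) follows. When $\lambda=0$ it follows from $1\le\rho\le e$. Consequently

$$\rho_M\le2\ln M+\ln\ln M+O(1).$$

## 10. PROOF OF THE LOWER BOUND

We construct rings of industries around which a pulse of activity travels without ever spreading out. The pulses of many rings will then be timed so that $R(T-u)$ resembles $1/u$.

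Let $J\ge0$ be a trigonometric polynomial of period $\ell$ and degree at most $n$, with $\int_0^\ell J=1$. Let $*$ denote convolution over one period. Put

$$\bar J(t)=\int_0^\infty e^{-u}J(t-u)\,du .$$

Then $\bar J$ is a positive trigonometric polynomial of degree at most $n$, and $(e^t\bar J)'=e^tJ$.

**LEMMA 9.** Let $\alpha,v>0$. There are $B,C,c$ with $2n+1$ goods, satisfying Hypotheses I and II, and a vector $b\ge0$, such that the maximum of $b\cdot x(\tau)$ over all plans is

$$f(\tau)=\alpha e^\tau(J*\bar J*\bar J)(\tau+v).$$

A single plan attains this maximum for all $\tau\ge0$.

PROOF. Put $\Delta=\ell/(2n+1)$ and $\theta_i=i\Delta$ for $i=0,\dots,2n$. For trigonometric polynomials $g_1,g_2$ of degree at most $n$, the rectangle rule is exact:

$$\Delta\sum_ig_1(t-\theta_i)\,g_2(\theta_i+t')=(g_1*g_2)(t+t'). \tag{10.1}$$

Define

$$\beta_{ij}=\Delta\bar J(\theta_j-\theta_i),\qquad\gamma_{ij}=\Delta J(\theta_j-\theta_i),\qquad b_i=\Delta\bar J(\theta_i),$$

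and let $z_j(t)=\alpha e^tJ(t+v-\theta_j)$. By (10.1),

$$(Bz)_i=\alpha e^t(J*\bar J)(t+v-\theta_i),\qquad(Bz)'=Cz.$$

With $c=Bz(0)$, therefore, $z$ is a plan whose capacity is $Bz$. By (10.1) again, $b\cdot Bz(\tau)=f(\tau)$.

Given $\tau$, put $P_i(t)=\Delta e^{\tau-t}\bar J(\theta_i+\tau-t)$. Then $P(\tau)=b$ and $P'\le0$, and (10.1) gives $-P'B=PC$. For any plan $\tilde z$ with capacity $\tilde x$ we thus have

$$(P\cdot\tilde x)'=P'\cdot(\tilde x-B\tilde z)\le0 .$$

Equality holds for $z$, so $z$ maximizes $b\cdot x(\tau)$. This proves the lemma.

The formula defines $f$ on the whole line. It satisfies $f(t+\ell)=e^\ell f(t)$ and $f''(t)=\alpha e^t(J*J*J)(t+v)$. Choose $\alpha$ so that

$$d\nu(s)=s^2f''(-s)\,ds$$

is a probability measure on $(0,\infty)$. Put $\varphi(y)=\max\{y(1-y),0\}$. From $f(-u)=\int_u^\infty(s-u)f''(-s)\,ds$ we obtain

$$\int_0^\infty f(-u)\,du=\tfrac12,\qquad uf(-u)=\int\varphi(u/s)\,d\nu(s). \tag{10.2}$$

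**LEMMA 10.** Let $q$ be a large integer and let $e^{-q}\le v\le e^q$. One can choose $J$ with an integer period and with degree $O(q^3e^q)$ so that

$$\nu\{s:\ |\ln(s/v)|>1/q\}\le24e^{-2q}.$$

PROOF. Put $\ell=\lceil4v+8q\rceil$, $\varepsilon=v/(6q)$ and $k=\lceil3\ell/\varepsilon\rceil$. Then $k\le19q\ell/v$. Let $J$ be the normalized kernel of Jackson's type

$$J(t)=\text{const}\cdot\left(\frac{\sin(\pi kt/\ell)}{\sin(\pi t/\ell)}\right)^{2\ell}.$$

Its degree is less than $\ell k\le19q\ell^2/v=O(q^3e^q)$.

The quotient of sines is at least $2k/\pi$ for $|t|\le\ell/(2k)$. Its modulus is at most $\ell/(2\varepsilon)\le k/6$ for $\varepsilon\le|t|\le\ell/2$. So the mass of $J$ in the latter range is at most $k(\pi/12)^{2\ell}\le ke^{-2\ell}$. Consequently $g=J*J*J$ has, in each period, mass at most $3ke^{-2\ell}\le e^{-\ell}$ at distance more than $3\varepsilon$ from the multiples of $\ell$.

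The measure $\nu$ is proportional to $s^2e^{-s}g(v-s)\,ds$. For this unnormalized measure:

- The interval $|s-v|\le3\varepsilon$ has mass at least $\frac12(v/2)^2e^{-2v}\ge\frac18e^{-2v-2q}$. On it $|\ln(s/v)|\le1/q$.
- The rest of $(0,\ell)$ has mass at most $e^{-\ell}$, since $s^2e^{-s}<1$.
- The half-line $s\ge\ell$ has mass at most $2e^{-\ell/2}$, since $s^2e^{-s}\le e^{-s/2}$ there.

The last two masses total at most $3e^{-2v-4q}$. This proves the lemma.

For each integer $j$ with $|j|\le q^2$, take the ring of Lemmas 9 and 10 with $v=e^{j/q}$. Denote its data by $b^j,f_j,\nu_j$, and place the rings side by side.

Adjoin one further good whose capacity is $\sum_jb^j\cdot x^j(t)$. To do so, give it the initial amount $\sum_jb^j\cdot c^j$ and let ring $j$ produce it according to the non-negative row $b^jC^j$. Finally adjoin one stockpiling activity, which uses one unit of this good and earns 1. No other activity earns anything.

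The resulting problem is pure, satisfies I, II and III, and has $O(q^5e^q)$ goods. By Lemma 9,

$$R(t)=\sum_jf_j(t),\qquad V(T)=\int_0^TR\,dt .$$

Let $T\to\infty$ through common multiples of the periods. Then $R(T-u)=e^T\sum_jf_j(-u)$, and (10.2) gives

$$e^{-T}V(T)\to q^2+\tfrac12 .$$

For fixed $u>0$, the function $\sigma\mapsto\varphi(ue^{-\sigma})$ has integral $\frac12$ and total variation $\frac12$ on the real line. Its supremum on an interval $|\sigma-j/q|\le1/q$ is at most its mean there plus its variation there. Apart from endpoints, these intervals cover no point more than twice. So the sum of the suprema is at most $q/2+1$. By (10.2) and Lemma 10,

$$u\sum_jf_j(-u)\le\frac q2+1+24(2q^2+1)e^{-2q}\le\frac q2+2 .$$

Hence $G(T)\le e^T(q/2+2)$ at these horizons, and

$$\rho\ge\frac{2q^2+1}{q+4}\ge2q-8 .$$

For given large $M$ we may take $q=\ln M-5\ln\ln M-O(1)$ and add unused goods to make up the number. This completes the proof of Theorem 1.

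## 11. RELATED RESULTS

**COROLLARY.** For large $M$ there is a pure problem with $M$ goods and $\lambda=1$ in which

$$\limsup V'/V\ge M/(\ln M)^{K},\qquad\liminf V'/V\le(\ln M)^K/M,$$

where $K$ is an absolute constant.

PROOF. Take the problem of Section 10. By Lemma 8, the ratio of the upper limit to the lower limit is at least $e^{\rho-2}/\rho\ge M^2/(\ln M)^{O(1)}$. By (2.2), the upper limit is at most $2M$ and the lower limit is at least $1/(2M)$. Both claims follow.

Example 2 had only two goods, but its bad behavior cannot last.

**THEOREM 4.** $\rho_1=\rho_2=e$.

PROOF. Let $M\le2$ and $\lambda>0$. By the main lemma, the function $e^{-\lambda h}F(h)$ of Section 9 is either linear or a sinusoid of mean zero. It is non-negative on the whole line and equals 1 at 0, so it is constant. Hence every limiting value of $V'/V$ equals $\lambda$. Lemma 8 gives $\rho\le e$, as it does when $\lambda=0$.

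For $B=C=a=c=1$ we have $V(T)=e^T-1$ and $G(T)=e^{T-1}$ when $T\ge1$. So the bound is attained with one good, and hence with two.

## 12. AN APPLICATION: CYCLES IN THE LEONTIEF MODEL

In [1], Section 13, the dynamic Leontief model is reduced to the case $M=N$, $C=I$ and $B=\bar B(I-A)^{-1}$. Here $A$ is a productive consumption matrix and $\bar B$ is the capital matrix. The quantity $V'/V$ is the proportional gain from lengthening the horizon.

**COROLLARY.** In this model let $B$ be irreducible, with Perron root $\beta>0$. Let $c$ be positive, and let $a\ge0$ be constant and non-zero. Then all limiting values of $V'/V$ lie in $[1/(2M\beta),\,2M/\beta]$. If no other non-zero eigenvalue $\mu$ of $B$ has $\operatorname{Re}(1/\mu)=1/\beta$, then $V'/V\to1/\beta$ and $\rho\le e$.

The second statement is of the classical turnpike type. The first needs no condition on the other eigenvalues.

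PROOF. Put $s=1/\beta$. The right Perron vector gives $X_i(t)\ge\delta e^{st}$ for every good, including the stockpile. If $\pi>0$ is the left Perron vector, every plan satisfies

$$(e^{-st}\pi\cdot x)'=-se^{-st}\,\pi\cdot(x-Bx')\le0 . \tag{12.1}$$

Hence $\lambda=s$, and Theorem 2 gives the first statement.

The limit $x$ of Section 9 is locally Lipschitz and satisfies $0\le Bx'\le x$, so it too obeys (12.1). Thus $e^{-\lambda t}x$, $e^{-\lambda t}x'$ and $e^{\lambda t}p$ are bounded, and $e^{-\lambda t}(x-Bx')$ is integrable.

Along a suitable sequence $t_n\to\infty$ we therefore have $e^{\lambda t_n}p(t_n)\to\bar p$, and $e^{-\lambda t_n}x(t_n+h)\to\bar x(h)$ locally uniformly. Moreover $B\bar x'=\bar x$. It follows that $F=\bar p\cdot\bar x$ is annihilated by $\det(B\,d/dh-I)$.

Under the last hypothesis, the only root of $\det(\sigma B-I)$ with real part $\lambda$ is the simple root $\lambda$. The main lemma then forces $F(h)=e^{\lambda h}$. So $V'/V\to\lambda$, and Lemma 8 completes the proof.

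**EXAMPLE 3.** Convergence can fail with three industries. Take indices modulo 3, and let

$$\tfrac12(z_i+z_{i+1})\le c_i+\int_0^tz_i\,ds,\qquad c=\left(\tfrac54,\tfrac12,\tfrac54\right),\quad a=\left(\tfrac54,\tfrac54,\tfrac12\right),$$

with components listed for $i=0,1,2$. The non-negative functions

$$z_i=e^t\Bigl(1+\cos\bigl(\sqrt3\,t-\tfrac{2\pi i}3\bigr)\Bigr),\qquad w_i=e^{T-t}\Bigl(1+\cos\bigl(\sqrt3\,(T-t)+\tfrac{2\pi i}3\bigr)\Bigr)$$

satisfy all primal and dual constraints with equality. By the equilibrium conditions ([1], Theorems 2 and 3) they are optimal, and

$$V(T)=3e^T\Bigl(1+\tfrac18\cos\bigl(\sqrt3\,T-\tfrac{2\pi}3\bigr)\Bigr)-\tfrac{45}{16}.$$

Thus $V'/V$ oscillates about 1 forever.
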